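# A short proof of the accuracy of unshifted Lanczos approximations built on CGLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-shift CGLS method of van den Eshof and Sleijpen assembles Lanczos approximations from the residuals and coefficients of one CGLS run. For a nonsingular system $Ax=b$, zero shift and exact assembly, they bound the gap between the true and the recursive residual by a multiple of $\varepsilon\|A\|\|x\|$, where $\varepsilon$ measures the rounding errors. Their analysis is of first order and evaluates the coefficients of these errors for an exact CGLS process. We obtain the same result from one summation by parts and one chain of coefficientwise inequalities. In a separate section we remove the appeal to an exact process: after $k$ steps the gap is $O(k\varepsilon)\|A\|\|x\|$, with no terms neglected, if $k^2\varepsilon\|A\|\|A^{-1}\|$ is below an absolute constant.

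## 1 Introduction

Consider a real system

$$Ax=b,\qquad b\neq0, \tag{1.1}$$

with a nonsingular matrix of order $n$, together with its regularized versions

$$(A^TA+\tau I)x^\tau=A^Tb,\qquad \tau\ge0. \tag{1.2}$$

The systems (1.2) share their Krylov subspaces. A single Lanczos basis $V_k$, with tridiagonal matrix $T_k$, therefore supplies the approximations

$$x_k^\tau=V_k(T_k+\tau I)^{-1}e_1\sqrt{\phi_0},\qquad \phi_0=\|A^Tb\|^2, \tag{1.3}$$

for all shifts. Norms are Euclidean, and $\kappa\equiv\|A\|\|A^{-1}\|$.

Van den Eshof and Sleijpen [8] take $V_k$ and $T_k$ from the conjugate gradient method for least squares problems (CGLS) [6]. Their main theoretical result [8, Section 3] concerns $\tau=0$, with rounding errors in CGLS and none in the evaluation of (1.3). If $z_k$ is the recursively updated residual, it can be written as

$$\|b-Ax_k^0-z_k\|\le O(k\varepsilon)\,\|A\|\|x\|. \tag{1.4}$$

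(In [8] the factor $k$, which comes from adding one estimate per step, is part of an unspecified constant.) Once $z_k$ is negligible, the relative error in $x_k^0$ is thus $O(k\varepsilon\kappa)$. The normwise perturbation bound for the three-term Lanczos process on $A^TA$ leads to $\kappa^2$ instead.

The derivation in [8] forms a perturbed Lanczos relation and splits the effect of the perturbation into three terms. The first is proportional to $\|z_k\|$. The second is referred to the analyses of Greenbaum [5] and of Björck, Elfving and Strakoš [2]. The third is bounded, for an exact process, by means of the minimal residual iterates and two theorems from [6], on the length of the search directions and on the monotonicity of the Euclidean error. Our comparisons refer to this preprint; we have not consulted the full text of the later article [9]. Among recent analyses, Chen [3] simplifies the theory of the three-term Lanczos process, and Bake, Carson and Ma [1] treat the ordinary CG iterates.

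The proof given here needs no perturbed Lanczos relation, no second Krylov method and no earlier accuracy result. The only property of CGLS that it quotes is the orthogonality of the exact residuals.

Section 2 expresses $x_k^0$ through a positive scalar recurrence. Section 3 contains the short proof, which replaces the whole argument of [8]. Section 4 goes beyond that argument and proves, for $k^2\varepsilon\kappa$ small, that the computed quantities obey the bound found for the exact ones, up to a constant factor. As in [8], we do not analyze nonzero shifts and do not prove that $z_k$ becomes small.

## 2 CGLS as a Lanczos process

CGLS starts from $z_0=b$ and $p_0=r_0=A^Tb$, and computes

$$c_j=Ap_j,\quad z_{j+1}=z_j-\alpha_jc_j,\quad r_{j+1}=A^Tz_{j+1},\quad p_{j+1}=r_{j+1}+\beta_jp_j, \tag{2.1}$$

where

$$\phi_j=\|r_j\|^2,\qquad \alpha_j=\phi_j/\|c_j\|^2,\qquad \beta_j=\phi_{j+1}/\phi_j. \tag{2.2}$$

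We put $p_{-1}=0$ and $\beta_{-1}=0$. We consider $k\ge1$ steps without breakdown, so that $\phi_j>0$ and $\alpha_j>0$ for $j<k$. In exact arithmetic the residuals $r_j$ are mutually orthogonal [6], and hence the process ends with $r_m=0$ for some $m\le n$.

Let $R_k=[r_0,\dots,r_{k-1}]$, $\Delta_k=\operatorname{diag}(\alpha_j)$ and $\Phi_k=\operatorname{diag}(\sqrt{\phi_j})$. Let $J_k$ be unit lower bidiagonal with subdiagonal entries $-1$, and let $U_k$ be unit upper bidiagonal with superdiagonal entries $-\beta_0,\dots,-\beta_{k-2}$. The matrices used in (1.3) are defined by

$$V_k=R_k\Phi_k^{-1},\qquad T_k=\Phi_kJ_k\Delta_k^{-1}U_k\Phi_k^{-1}.$$

Thus $x_k^0=R_kU_k^{-1}\Delta_kJ_k^{-1}e_1$. All entries of $J_k^{-1}e_1$ equal one, so back substitution gives

$$x_k^0=\sum_{j<k}y_jr_j,\qquad\text{where}\quad y_j=\alpha_j+\beta_jy_{j+1},\quad y_k=0. \tag{2.3}$$

In particular, $y_j\ge\alpha_j>0$. Formula (2.3) uses only the definitions of $V_k$ and $T_k$, so it is equally valid for computed residuals and coefficients.

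## 3 The effect of rounding errors

As in [3], we specify the accuracy of the basic operations. For some $\varepsilon\le1/2$, we assume that

- $Av$ and $A^Tv$ are computed with error at most $\varepsilon\|A\|\|v\|$;
- $u+\gamma v$ is computed with error at most $\varepsilon(\|u\|+|\gamma|\|v\|)$;
- squared norms and quotients are computed with relative error at most $\varepsilon$.

Floating-point arithmetic without underflow or overflow satisfies this with $\varepsilon$ equal to $O(n^{3/2})$ times the unit roundoff. Throughout, $O(t)$ denotes a scalar or vector of size at most $Ct$, with $C$ an absolute constant.

The computed vectors then satisfy

$$p_j=r_j+\beta_{j-1}p_{j-1}+f_j,\qquad f_j=O(\varepsilon)\big(\|r_j\|+\beta_{j-1}\|p_{j-1}\|\big), \tag{3.1}$$

$$z_{j+1}=z_j-\alpha_jAp_j+g_j,\qquad g_j=O(\varepsilon)\big(\|z_j\|+\alpha_j\|A\|\|p_j\|\big). \tag{3.2}$$

The effect of these errors is governed by the single number

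$$\mu_k\equiv\max_{j<k}\ \max\big\{\,y_j\|r_j\|,\ y_j\|p_j\|,\ \|z_j\|/\|A\|\,\big\}.$$

**Theorem 1.** *Let $x_k^0$ be assembled exactly from $k$ steps of CGLS.*

*(a) In the presence of rounding errors, $\|b-Ax_k^0-z_k\|\le O(k\varepsilon)\|A\|\,\mu_k$.*

*(b) For an exact CGLS process, $\mu_k\le\|x\|$.*

*Proof.* (a) Substitute $r_j$ from (3.1) into (2.3). The coefficient of $p_j$ is $y_j-\beta_jy_{j+1}=\alpha_j$, so $x_k^0=\sum_{j<k}(\alpha_jp_j-y_jf_j)$. Summing (3.2) now gives

$$b-Ax_k^0-z_k=\sum_{j<k}\,(y_jAf_j-g_j). \tag{3.3}$$

Since $\beta_{j-1}y_j\le y_{j-1}$ for $j\ge1$, and $\alpha_j\le y_j$, each term is $O(\varepsilon)\|A\|\mu_k$.

(b) Write $u\preceq v$ if $v-u$ is a combination of $r_0,\dots,r_{m-1}$ with nonnegative coefficients. By orthogonality, $0\preceq u\preceq v$ implies $\|u\|\le\|v\|$.

The recurrence for the search directions gives $0\preceq r_j\preceq p_j$ and $\beta_jp_j\preceq p_{j+1}$. With (2.3), the latter yields $y_jp_j\preceq\alpha_jp_j+y_{j+1}p_{j+1}$. Iterating this, and using $z_m=A^{-T}r_m=0$, we find

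$$0\ \preceq\ y_jr_j\ \preceq\ y_jp_j\ \preceq\ \sum_{i=j}^{m-1}\alpha_ip_i=A^{-1}z_j\ \preceq\ \sum_{i=0}^{m-1}\alpha_ip_i=x. \tag{3.4}$$

Take norms and use $\|z_j\|/\|A\|\le\|A^{-1}z_j\|$. ∎

Parts (a) and (b) give (1.4) in the sense of [8], where the coefficients of the rounding errors are evaluated for an exact process. For fixed $A$, $b$ and $k\le m$ they also give (1.4) literally for all sufficiently small $\varepsilon$, because $\mu_k$ depends continuously on the rounding errors.

The central estimate [8, (3.11)] is contained in (3.4), with an explicit constant. Indeed, in exact arithmetic $|e_{j+1}^TT_k^{-1}e_1|\sqrt{\phi_0}=y_j\|r_j\|$, and so

$$\Big(3+2\frac{\|p_j\|}{\|r_j\|}\Big)\,|e_{j+1}^TT_k^{-1}e_1|\sqrt{\phi_0}=3y_j\|r_j\|+2y_j\|p_j\|\le5\|x\|.$$

The terms $g_j$ in (3.3) are those for which [8] relies on [2, 5]. The errors in the products $A^Tz_j$ do not occur in (3.3) at all.

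Both halves of the proof use familiar ideas. Summing local errors to obtain a residual gap is the technique of [2, 5]. The positive expansion of the search directions in the residuals goes back to [6], and Frommer [4] uses sign properties of the coefficients in the Lanczos basis to prove monotone convergence. What shortens the argument here is that the weights $y_j$ fit into the same ordering.

## 4 Dispensing with the exact process

Computed residuals lose their orthogonality, and $k$ may exceed $n$. Part (b) of Theorem 1 then no longer describes the computation. It is remarked in [8], without proof, that a more refined analysis is possible along the lines of Strakoš and Tichý [7]. We give such an analysis here. Nothing in Section 3 depends on it.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that $k$ steps of CGLS are performed without breakdown in the arithmetic of Section 3, and that $k^2\varepsilon\kappa\le c$. Then the computed quantities satisfy $\mu_k=O(\|x\|)$. Consequently, (1.4) holds for the exactly assembled vector $x_k^0$.*

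All relations below are homogeneous under scaling of $A$, so we take $\|A\|=1$. Put $\eta=\varepsilon\kappa$ and $\delta=k^2\eta\le c$, and let $q_j=p_j/\phi_j$, with $q_{-1}=0$. Every vector $v$ satisfies $\|v\|\le\kappa\|Av\|$ and $\|v\|\le\kappa\|A^Tv\|$. The error model therefore gives

$$r_j=A^Tz_j+O(\varepsilon\|z_j\|),\qquad \|r_j\|=O(\|z_j\|),\qquad \|z_j\|=O(\kappa\|r_j\|), \tag{4.1}$$

$$\alpha_j\|Ap_j\|^2=(1+O(\eta))\phi_j,\qquad g_j=O\big(\varepsilon\|z_j\|+\eta\alpha_j\|Ap_j\|\big), \tag{4.2}$$

$$q_j=q_{j-1}+r_j/\phi_j+O(\varepsilon)\big(\|q_{j-1}\|+\|r_j\|^{-1}\big). \tag{4.3}$$

We first show that local orthogonality and the Hestenes–Stiefel energy estimate survive rounding. For CG, results of this kind are found in [7] and [1], and the idea of propagating local orthogonality from step to step is taken from there.

**Lemma 3.** *Under the hypotheses of Theorem 2, for all $j<k$,*

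$$r_j^Tq_{j-1}=O(\delta),\qquad y_j\phi_j\le(1+O(\delta))\|z_j\|^2 .$$

*Proof.* Suppose, for some $j<k$, that

$$\|z_i\|\le2\|z_l\|\qquad\text{whenever } l\le i\le j. \tag{4.4}$$

This holds for $j=0$. Let $i\le j$. By (4.3), both $q_i$ and $q_{i-1}$ are $O(\sum_{l\le i}\|r_l\|^{-1})$. By (4.4) and (4.1), $\|z_i\|=O(\kappa\|r_l\|)$ for each $l\le i$. Hence

$$\varepsilon\|z_i\|\big(\|q_i\|+\|q_{i-1}\|\big)=O(k\eta).$$

With this estimate, (4.1)–(4.3) and (3.2) give

$$\begin{aligned}
z_i^TAq_i&=r_i^Tq_i+O(k\eta)=r_i^Tq_{i-1}+1+O(k\eta) &&(i\le j),\\
r_{i+1}^Tq_i&=z_{i+1}^TAq_i+O(k\eta)=z_i^TAq_i-1+O(k\eta) &&(i<j).
\end{aligned}$$

Starting from $r_0^Tq_{-1}=0$ and adding, we obtain

$$r_i^Tq_{i-1}=O(\delta),\qquad z_i^TAq_i=1+O(\delta)\qquad(i\le j). \tag{4.5}$$

Together with (4.2), this shows that

$$\|z_i-\alpha_iAp_i\|^2=\|z_i\|^2-(1+O(\delta))\alpha_i\phi_i\le\|z_i\|^2 .$$

In particular $\alpha_i\|Ap_i\|\le2\|z_i\|$. Thus $g_i=O(\eta\|z_i\|)$, and

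$$\|z_{i+1}\|^2=(1+O(\eta))\|z_i\|^2-(1+O(\delta))\alpha_i\phi_i\qquad(i\le j). \tag{4.6}$$

The constants here do not depend on $j$. For $c$ small enough we have $(1+O(\eta))^k\le4$, so (4.6) implies (4.4) with $j+1$ in place of $j$. By induction, (4.4)–(4.6) hold for all $j<k$.

Finally, $\beta_i\phi_i=(1+O(\varepsilon))\phi_{i+1}$, so (2.3) gives

$$y_j\phi_j=(1+O(k\varepsilon))\sum_{i=j}^{k-1}\alpha_i\phi_i .$$

Summing (4.6) over $j\le i<k$ and using (4.4) bounds the right-hand side by $(1+O(\delta))\|z_j\|^2$. ∎

*Proof of Theorem 2.* Put

$$t_j=y_jr_j,\qquad s_j=\beta_{j-1}y_jp_{j-1},\qquad w_j=A^{-1}z_j-s_j,\qquad N_j=\big(2\|w_j\|^2+\|s_j\|^2\big)^{1/2}.$$

Then $N_0=\sqrt2\,\|x\|$. We show that $N_j$ controls the three quantities in $\mu_k$ and that it hardly grows.

For $c$ small enough, (4.1) and Lemma 3 give

$$\begin{aligned}
(w_j+s_j)^Tt_j&=(1+O(\eta))\,y_j\|z_j\|^2\ \ge\ 0.9\,\|t_j\|^2,\\
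s_j^Tt_j&=(1+O(\varepsilon))\,\|t_j\|^2\,r_j^Tq_{j-1}\ \le\ 0.1\,\|t_j\|^2 .
\end{aligned}$$

Therefore

$$2\|w_j-t_j\|^2+\|s_j+t_j\|^2=N_j^2-4(w_j+s_j)^Tt_j+6s_j^Tt_j+3\|t_j\|^2\le N_j^2. \tag{4.7}$$

So $w_j$, $s_j$ and $s_j+t_j$ all have norm at most $N_j$. By (3.1), $y_jf_j=O(\varepsilon N_j)$ and $y_jp_j=s_j+t_j+y_jf_j$. It follows that

$$y_j\|r_j\|+y_j\|p_j\|+\|z_j\|=O(N_j), \tag{4.8}$$

and then $g_j=O(\varepsilon N_j)$ by (3.2).

Since $s_{j+1}=(y_j-\alpha_j)p_j$, we have

$$\|s_{j+1}\|\le\|s_j+t_j+y_jf_j\|,\qquad w_{j+1}=w_j-t_j-y_jf_j+A^{-1}g_j.$$

The triangle inequality and (4.7) now give $N_{j+1}\le(1+O(\eta))N_j$. As $k\eta\le c$, we conclude that $N_j=O(\|x\|)$ for all $j<k$. By (4.8), $\mu_k=O(\|x\|)$, and Theorem 1(a) yields (1.4). ∎

One may prefer to form $U_k$ from the exact quotients of the computed $\phi_j$, which makes $T_k$ exactly symmetric. The rounding error in $\beta_{j-1}$ is then absorbed into $f_j$ in (3.1), and both theorems hold with the same proofs.
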